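# One linear program for the vertices and edges of integer partition polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Onn and Shlyk proved that the integer partition polytope $P_n$ has an extended formulation of polynomial size, and that extremality, adjacency, separation, and optimization over $P_n$ are solvable by linear programming without the ellipsoid method. We give a short self-contained proof of both results. Extremality, adjacency, and separation become instances of one system of linear inequalities in $2n$ variables, which is solvable in polynomial time for rational input.

**Keywords:** Integer partition polytope; Subadditivity; Extended formulation; Vertex adjacency; Separation problem

## 1. Introduction

A *partition* of $m$ is a multiset of positive integers, called its *parts*, whose sum is $m$. Fix $n\ge 1$, and record a partition of $m\le n$ by the vector $z\in\mathbb Z^n_+$ in which $z_k$ is the multiplicity of the part $k$. Thus $1+1+2=4$ is recorded as $2e_1+e_2$, where $e_1,\dots,e_n$ are the unit vectors. Put

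$$\sigma(z):=\sum_{k=1}^n kz_k,\qquad T_m:=\{z\in\mathbb Z^n_+:\sigma(z)=m\}\quad(0\le m\le n).$$

The *integer partition polytope* is $P_n:=\operatorname{conv}(T_n)$, and a partition is *extreme* if it is a vertex of $P_n$. Shlyk studied the facets of $P_n$ in [13] and the number of its vertices in [14]. Onn and Shlyk [10] considered the following problems.

- *Extremality:* is a given $x\in T_n$ a vertex of $P_n$?
- *Adjacency:* are two given vertices of $P_n$ joined by an edge?
- *Separation:* given $x\in\mathbb R^n$, report that $x\in P_n$ or produce $h$ such that $h^Tx>h^Tz$ for all $z\in P_n$.
- *Optimization:* given $c\in\mathbb R^n$, produce a minimizer of $c^Tx$ over $P_n$.

We reprove their two theorems, in the following slightly sharper forms.

**Theorem 1.1.** *Each of the extremality, adjacency, separation, and optimization problems over $P_n$ reduces to a single linear program. For rational input, this solves all four in time polynomial in $n$ and the input size, with no use of the ellipsoid method.*

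For the second theorem, let $S:=\{(i,j):1\le i\le j,\ i+j\le n\}$ and

$$Q_n:=\Big\{(x,y)\in\mathbb R^n_+\times\mathbb R^S_+:\ x=e_n+\sum_{(i,j)\in S}y_{ij}\,(e_i+e_j-e_{i+j})\Big\}.$$

Here $y_{ij}$ counts how often a part $i+j$ is split into $i$ and $j$. The system has $n$ equations in $n+\lfloor n^2/4\rfloor$ nonnegative variables, and can be written down in polynomial time.

**Theorem 1.2.** *The set $Q_n$ is a polytope, and its projection onto the $x$ coordinates is $P_n$.*

The proof in [10] encodes partitions as paths in a layered digraph and uses total unimodularity. It treats separation by the Farkas lemma. For extremality and adjacency, it proves a criterion for faces in terms of pairs of points with a prescribed midpoint, and checks it by $n$ linear programs over two copies of the lifted polytope. The layers can be dropped, as in the arc-flow model of cutting stock [15]. The recent adjacency test for partitions in [16, Section 11.5] uses such unlayered flows, and still solves a family of programs on pairs of flows. Adjacency on $0$–$1$ equality knapsack polytopes was treated earlier by Matsui [9].

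Our proof needs no flows, no integrality theorem, and no midpoint criterion. We look directly for a linear function exposing the candidate vertex or edge. This is possible because a partition that lies off a segment can be recognized from just two of its multiplicities (Lemma 3.2). With this observation, the program for separation also decides extremality and adjacency. We have not found the observation or this use of it in the literature.

The other ingredients are known, and we prove them in full. Subadditive descriptions of valid inequalities are due to Gomory [6] and Aráoz [2], and to Shlyk [13] for $P_n$. Dash, Fukasawa and Günlük [3] use such descriptions for separation. The system defining $Q_n$ is the one-cut model of Rao [11] and Dyckhoff [5] for a single stock piece; see [4] for its equivalence with other cutting stock relaxations. Covering all but a few solutions by a short list of easy subproblems is an idea familiar from [8] and [1].

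Section 2 proves Theorem 1.2, Section 3 proves Theorem 1.1, and Section 4 contains remarks.

## 2. Lifting by splitting parts

Call $f\in\mathbb R^n$ *subadditive* if $f_{i+j}\le f_i+f_j$ for all $(i,j)\in S$. For $c\in\mathbb R^n$, define $\hat c\in\mathbb R^n$ by

$$\hat c_m:=\min\{c^Tz:z\in T_m\}.$$

We set $f_0:=0$ and $\hat c_0:=0$, in agreement with $T_0=\{0\}$. Inequalities between vectors are coordinatewise.

**Lemma 2.1.** *The vector $\hat c$ is subadditive and $\hat c\le c$. Every subadditive $f\le c$ satisfies $f\le\hat c$.*

**Proof.** The first two claims follow from $T_i+T_j\subseteq T_{i+j}$ and $e_k\in T_k$. If $f\le c$ is subadditive and $z\in T_m$, then adding up the parts of $z$ one at a time gives $f_m\le f^Tz\le c^Tz$. Hence $f_m\le\hat c_m$. $\square$

This is all that the extended formulation requires.

**Proof of Theorem 1.2.** Every $(x,y)\in Q_n$ satisfies $1+\sum y_{ij}=\sum x_k\le\sigma(x)=n$, so $Q_n$ is bounded.

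Every partition of $n$ arises from $e_n$ by splitting off its parts one at a time. Counting these splits gives a vector $y$ that lifts it to $Q_n$. So the projection contains $T_n$, and by convexity it contains $P_n$.

Conversely, let $(x,y)\in Q_n$ and $c\in\mathbb R^n$. Since $x,y\ge0$, Lemma 2.1 gives

$$c^Tx\ \ge\ \hat c^Tx\ =\ \hat c_n+\sum_{(i,j)\in S}y_{ij}(\hat c_i+\hat c_j-\hat c_{i+j})\ \ge\ \hat c_n\ =\ \min_{z\in P_n}c^Tz .$$

Thus $x$ lies in every closed half-space containing $P_n$, and so $x\in P_n$. $\square$

## 3. Separation, extremality, and adjacency

For $R\subseteq T_0\cup\dots\cup T_n$, let

$$T(R):=\{z\in T_n: z\ge r\text{ for some }r\in R\}.$$

Given also $a,b\in\mathbb R^n$, let $L(a,b,R)$ be the following linear system in the $2n$ unknowns $c,f\in\mathbb R^n$:

$$f\text{ subadditive},\qquad f\le c,\qquad c^Ta=c^Tb,\qquad c^Tr+f_{n-\sigma(r)}\ge c^Ta+1\quad(r\in R).$$

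**Lemma 3.1.** *The system $L(a,b,R)$ is feasible if and only if some $c$ satisfies*

$$c^Ta=c^Tb\qquad\text{and}\qquad c^Tz>c^Ta\ \text{ for all } z\in T(R).\tag{1}$$

*Moreover, the vector $c$ of any solution satisfies (1).*

**Proof.** The partitions $z\in T_n$ with $z\ge r$ form the set $r+T_{n-\sigma(r)}$, so the least value of $c^Tz$ among them is $c^Tr+\hat c_{n-\sigma(r)}$. If $(c,f)$ is a solution, then $f\le\hat c$ by Lemma 2.1, and (1) follows. If $c$ satisfies (1), scale it so that $c^Tz\ge c^Ta+1$ on the finite set $T(R)$. Then $(c,\hat c)$ is a solution by Lemma 2.1. $\square$

Now let $a,b\in T_n$, possibly equal, and let $[a,b]$ be the segment joining them. Let $R_{ab}$ consist of those $r\in T_0\cup\dots\cup T_n$ that have at most two nonzero coordinates and for which no point $p\in[a,b]$ satisfies $p\ge r$. There are $O(n^4)$ candidates $r$, and each is tested by intersecting two subintervals of $[a,b]$. So $R_{ab}$ can be listed in polynomial time.

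**Lemma 3.2.** *For all $a,b\in T_n$ we have $T(R_{ab})=T_n\setminus[a,b]$.*

**Proof.** By definition, $T(R_{ab})$ does not meet $[a,b]$. Let $z\in T_n\setminus[a,b]$, and consider the closed intervals

$$I_k:=\{p\in[a,b]:p_k\ge z_k\},\qquad k=1,\dots,n.$$

They have no common point $p$, because $p\ge z$ and $\sigma(p)=n=\sigma(z)$ would force $p=z$. Hence $I_k\cap I_l=\emptyset$ for some $k,l$, by Helly's theorem on a line. (If some $I_k$ is empty, take $l=k$. Otherwise take the interval that starts last and the one that ends first.) Let $r$ agree with $z$ in the coordinates $k,l$ and vanish elsewhere. Then $r\in R_{ab}$ and $z\ge r$. $\square$

The main theorem now follows by choosing $a$, $b$, and $R$.

**Proof of Theorem 1.1.** *Optimization.* Minimize $c^Tx$ over $Q_n$ and apply Theorem 1.2.

*Separation.* Solve $L(x,x,\{0\})$, noting that $T(\{0\})=T_n$. By Lemma 3.1, a solution gives the separating vector $h=-c$. If there is no solution, then no separating vector exists, and $x\in P_n$.

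*Extremality and adjacency.* The nonempty faces of $P_n$ are the sets on which linear functions attain their minima, and each is the convex hull of the partitions it contains. So for $a,b\in T_n$, the segment $[a,b]$ is a face exactly when some $c$ has $c^Ta=c^Tb$ and $c^Tz>c^Ta$ for all $z\in T_n\setminus[a,b]$. By Lemmas 3.1 and 3.2,

$$[a,b]\text{ is a face of }P_n\iff L(a,b,R_{ab})\text{ is feasible}.$$

Taking $a=b=x$ decides extremality. Taking for $a,b$ two distinct vertices decides adjacency.

For rational input, each of these programs is written down in polynomial time. Karmarkar's interior point method solves a rational linear program exactly, or detects its infeasibility, in time polynomial in its bit size [7], [12, Section 15.1]. $\square$

We note that $O(n^2)$ constraints suffice, since only the minimal members of $R_{ab}$ matter. A minimal member with one nonzero coordinate has the form $(\max\{a_k,b_k\}+1)e_k$. A minimal member with two satisfies $r\le a+b$, as otherwise one of its coordinates alone would give a smaller member. Since $\sum_k(a_k+b_k)\le2n$, there are at most $n+\binom{2n}{2}=2n^2$ minimal members in all.

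## 4. Remarks

We end with three remarks. First, for $a=b$ every minimal member of $R_{ab}$ has one nonzero coordinate. Hence $x\in T_n$ is extreme if and only if there are a vector $c$ and a subadditive $f\le c$ with

$$(x_k+1)c_k+f_{n-(x_k+1)k}\ \ge\ c^Tx+1\qquad\text{whenever }(x_k+1)k\le n.$$

For the partition $1+1+2=4$, the cases $k=1$ and $k=2$ give $2c_1\ge c_2+1$ and $c_2\ge 2c_1+1$, so it is not extreme. This criterion is still a linear program. We do not obtain the combinatorial characterization of vertices asked for in [10].

The second remark concerns partitions whose parts lie in a prescribed set $M\subseteq\{1,\dots,n\}$, which are also treated in [10]. Their convex hull is the face of $P_n$ given by $x_k=0$ for $k\notin M$. Adding these equations to $Q_n$ gives an extended formulation and solves optimization. For separation, one checks these equations and then separates over $P_n$. The tests for extremality and adjacency apply unchanged. So both theorems extend to this case.

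The third remark is on scope. The auxiliary lemmas in Section 3 of [10] hold for arbitrary projections of polytopes, whereas Lemmas 3.1 and 3.2 above use the structure of partitions. We recover the two theorems of [10] in full, but do not reprove those general lemmas.
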